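# Uniqueness theorem for bias-free hypercomplex tanh networks: a classification for two or more hidden layers and undecidability for one

Claude

*Autonomous unpublished manuscript*

## Abstract

A uniqueness theorem states that an irreducible neural network is determined by its I/O map up to a finite group. Such theorems have been proved separately for real, complex and quaternionic networks. We determine how far they extend. We treat all finite-dimensional real algebras with identity, associative or not, for layered networks with split tanh activation and no hidden bias terms. With two or more hidden layers, the uniqueness theorem holds if and only if the basis elements and their negatives form a cyclic 2-group or a generalized quaternion group. This gives two infinite families of algebras, whose only division algebras are the real numbers, the complex numbers and the quaternions. With one hidden layer, the theorem holds in almost every basis of a Frobenius algebra and in no basis of any other algebra. The exceptional bases cannot be recognized in general: for a fixed real matrix algebra of sufficiently large power-of-two order, it is undecidable whether the theorem holds in a given rational basis.

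**Keywords:** Neural networks; Quaternion; Hypercomplex algebra; Singularity; Uniqueness theorem; Undecidability

## 1. Introduction

Complex-valued and quaternionic neural networks belong to a large family of models. Buchholz studied networks over Clifford algebras [1]. Valle described a common framework for arbitrary multiplication tables [2], and Zhang et al. learned the table from data [3]. Valle et al. proved a universal approximation theorem for all non-degenerate algebras [4]. The redundancy of the parameters, which produces singularities in learning, is understood for far fewer algebras.

Sussmann proved the uniqueness theorem for real three-layered tanh networks [5]. Fefferman treated deep real networks under genericity conditions [6], and Vlačić and Bölcskei removed those conditions [7]. Grohs and Trödler determined the singular points of deep real tanh networks [8]. Shahverdi et al. used identifiability to study equivariant networks [9]. Nitta obtained a complex-valued uniqueness theorem [10]. Kobayashi showed that hidden bias terms cause exceptional reducibility, that is, irreducible complex-valued networks that are not minimal [11]. He then proved the uniqueness theorem for three-layered quaternionic networks without hidden bias terms [12]. His paper is our starting point.

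These results raise the question of which algebras have a uniqueness theorem. The real theorem does not answer it, because different hypercomplex neurons may share some of their real components. For split tanh activation and no hidden bias terms, we prove the following.

1. With two or more hidden layers, the uniqueness theorem holds exactly for two explicit families of algebras with bases (Theorem 1). Quaternionic networks of every depth are included. In all other cases it fails already with one input, one output and two hidden layers.
2. With one hidden layer, it holds in almost every basis if the algebra is Frobenius, and in no basis otherwise (Theorem 2).
3. With one hidden layer, its validity in a given rational basis is undecidable, even for one fixed associative algebra (Theorem 3).

Section 2 recalls the real-valued results that we use. Section 3 introduces hypercomplex networks and shows that four forms of the uniqueness theorem are equivalent. Section 4 treats deep networks, Section 5 treats three-layered networks, and Section 6 concludes.

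## 2. Real-valued neural networks

A network has $m\ge1$ inputs, $L\ge0$ hidden layers and finitely many outputs. We call $L$ the depth, so a three-layered network has depth one. A hidden neuron $a$ receives the output vector $\mathbf h$ of the preceding layer, which is the input vector $\mathbf x$ for the first hidden layer. It computes

$$\nu_a=\mathbf w_a\cdot\mathbf h=\sum_b w_{ab}h_b,\qquad h_a=\tanh(\nu_a).\tag{1}$$

The outputs are

$$\mu_j=\sum_a c_{ja}h_a.\tag{2}$$

As in [7], the sum in (2) may involve all hidden layers. A network is *standard* if only its last hidden layer is connected to the outputs. We omit output bias terms, since they can be read off at $\mathbf x=\mathbf 0$.

**Definition 1.** Networks with the same I/O map are *I/O-equivalent*. A network is *minimal* if no I/O-equivalent network has fewer hidden neurons.

**Lemma 1** (Vlačić and Bölcskei [7]). *Suppose that all $\mathbf w_a$ are nonzero, and that $\mathbf w_a\ne\pm\mathbf w_b$ for distinct neurons of the same layer. Then the outputs of all hidden neurons are linearly independent over $\mathbb R$.*

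This is the layered, bias-free case of the null-net condition for tanh proved in [7]. For depth one it is due to Sussmann [5].

A standard network is *singular* if the derivatives of its I/O map with respect to its real parameters are linearly dependent. At such a network the Fisher information matrix degenerates.

**Lemma 2** (Grohs and Trödler [8, Theorem 1.3]). *A standard network is not singular if it satisfies the hypotheses of Lemma 1 and every hidden neuron has a nonzero outgoing weight.*

We use Lemma 2 only in Corollary 2.

## 3. Hypercomplex neural networks

### 3.1. Hypercomplex algebras

A *hypercomplex algebra* is a real vector space $A$ with a bilinear product, a two-sided identity $1$, and a fixed basis $e_1=1,e_2,\dots,e_d$. Let $\pi_r$ be the coordinate forms, and let $E=\{\pm e_1,\dots,\pm e_d\}$. The split activation function is

$$\tau(y)=\sum_{r=1}^d\tanh(\pi_r(y))\,e_r.\tag{3}$$

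A network over $A$ is defined by (1) and (2), with inputs and weights in $A$ and with $\tau$ in place of tanh. Taking coordinates gives its *underlying real network*, which has $d$ real neurons for each neuron.

**Definition 2.** Let $G$ be the set of $u\in E$ such that $uE=E$ and

$$u(wx)=(uw)x,\qquad w(ux)=(wu)x\qquad(w,x\in A).\tag{4}$$

By (4), $G$ is closed under multiplication, and left multiplication embeds it in the group of signed permutations of the basis. Hence $G$ is a finite group containing $\pm1$, and $\tau(uy)=u\tau(y)$ for $u\in G$. The identities (4) allow these signed permutations to be absorbed into the weights. For $\mathbb R$, $\mathbb C$ and $\mathbb H$ with their usual bases, $G=E$.

### 3.2. Reducibility and equivalence

The next two definitions follow the pattern of [5,12].

**Definition 3.** A network is *reducible* if at least one of the following holds.

- (R1) All outgoing weights of some hidden neuron vanish.
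- (R2) $\mathbf w_a=\mathbf 0$ for some $a$.
- (R3) $\mathbf w_b=u\mathbf w_a$ for some $u\in G$ and distinct neurons $a,b$ of one layer.

Otherwise it is *irreducible*. It is *clean* if neither (R2) nor (R3) holds. A *null network* is an irreducible network with at least one hidden neuron, one output and zero I/O map.

**Definition 4.** Two networks are *equivalent* if they are related by a sequence of the following operations.

1. Permute the neurons of a hidden layer.
2. For $u\in G$, replace $\mathbf w_a$ by $u\mathbf w_a$ and every outgoing weight $c$ of $a$ by $cu^{-1}$.

Equivalence classes are finite. The operations preserve the I/O map, irreducibility, and the set of orbits $G\nu_a$ in each layer.

**Proposition 1.** *Minimal networks are irreducible.*

**Proof.** Under (R1) or (R2), delete the neuron. Under (R3), we have $ch_b=(cu)h_a$, so $b$ can be merged into $a$. If a layer becomes empty, all later layers output zero and can also be deleted. □

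**Lemma 3.** *Let $N$ and $N'$ have the same inputs and hidden outputs $h_a$ and $h'_b$. If $\sum c_ah_a=\sum c'_bh'_b$, then equality also holds when both sums are restricted to the $l$th hidden layer.*

**Proof.** Place the underlying real networks side by side. Starting from the first hidden layer, delete neurons with zero weight vector and merge neurons whose weight vectors agree up to sign. This does not change the real span of the outputs of any layer. By Lemma 1, the sum of these spans is direct. □

In particular, a minimal network that is I/O-equivalent to $N$ is no deeper than $N$.

### 3.3. Four forms of the uniqueness theorem

We call a network *independent* if $\sum_a c_ah_a\equiv0$, with $c_a\in A$, implies that all $c_a$ vanish.

**Proposition 2.** *Fix $L\ge1$. For networks over $A$ of depth at most $L$, with arbitrary numbers of inputs and outputs, the following are equivalent.*

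- *(U1) Every clean network is independent.*
- *(U2) I/O-equivalent irreducible networks are equivalent.*
- *(U3) Every irreducible network is minimal.*
- *(U4) I/O-equivalent minimal networks are equivalent.*

**Proof.** *(U1) implies (U2).* Let $N$ and $N'$ be irreducible and I/O-equivalent. We enlarge $N$ layer by layer to a network $\tilde N$ that also contains $N'$, extending weight vectors by zeros.

Suppose that the lower layers of $N'$ have been placed, and let $b$ be a neuron of its next layer. If $\mathbf w'_b\in G\mathbf w_a$ for a neuron $a$ of that layer of $N$, apply Definition 4 to $N'$ to make $\mathbf w'_b=\mathbf w_a$, and identify $b$ with $a$. Otherwise add $b$ as a new neuron. Since $N$ and $N'$ are clean, distinct neurons of $N'$ remain distinct, and $\tilde N$ is clean.

By (U1), the output weights of $N$ and $N'$ agree in $\tilde N$. By irreducibility, each network consists of exactly those neurons of $\tilde N$ from which an output is reached along nonzero weights. Hence they coincide.

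*(U2) implies (U3) and (U4).* This follows from Proposition 1 and the remark after Lemma 3.

*(U3) implies (U1).* Given a nontrivial relation $\sum c_ah_a=0$ in a clean network, use the $c_a$ as output weights. Keep only the neurons from which the output is reached along nonzero weights. The result is a null network, which is not minimal.

*(U4) implies (U1).* Suppose that (U1) fails. By Lemma 3, some clean network $N$ has a relation

$$c_1h_1+\dots+c_th_t=0\qquad(\text{all }c_a\ne0)\tag{5}$$

within one layer. Choose $N$ and (5) so that the number $n$ of hidden neurons is least and, subject to this, $t$ is greatest. Then neurons $1,\dots,t$ form the last hidden layer. Every clean network of depth at most $L$ with fewer than $n$ hidden neurons is independent. This applies to the lower layers of $N$, so in each layer of $N$ the functions $\nu_b$ are nonzero and lie in distinct $G$-orbits.

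Let $F$ be the map whose outputs are

- $c_ah_a$ for $1\le a\le t$;
- $h_b$ for every other hidden neuron $b$;
- $\nu_b$ for every $b$ above the first hidden layer.

By (5), $N$ realizes $F$ even after any one of the neurons $1,\dots,t$ is deleted.

Let $N'$ be a clean network of depth at most $L$ that realizes $F$, and let $b$ lie in layer $l$ of $N$. By Lemma 3, $\nu_b$ is a weighted sum of the outputs of layer $l-1$ of $N'$; for $l=1$ this is immediate. We can therefore adjoin a copy of $b$ to $N'$. The resulting network $N'+b$ is not independent, because a nonzero coefficient times $h_b$ is an output of $N'$. It is clean unless layer $l$ of $N'$ has a neuron $b'$ with $\nu_b\in G\nu_{b'}$.

If $N'$ had at most $n-2$ hidden neurons, such a $b'$ would exist for every $b$. The map $b\mapsto b'$ would be injective, which is impossible. Thus $F$ requires $n-1$ hidden neurons. If $t\ge2$, deleting neuron 1 or neuron 2 from $N$ gives two inequivalent minimal networks.

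Suppose that $t=1$, and consider the map $(F,h_1)$. Assume that a minimal network $N'$ for this map has fewer than $n$ hidden neurons. Then $N'$ is independent. Since $c_1h_1=0$, it has no neuron $1'$ as above, so $N'+1$ is clean. By Lemma 3, $N'+1$ has a one-layer relation $h_1=\sum c'_bh'_b$. This has at least two terms because $h_1\ne0$, contradicting the choice of $n$ and $t$. Hence $N$ is minimal for $(F,h_1)$. The weight from neuron 1 to the last output can be $1+sc_1$ for any real $s$. This gives infinitely many minimal networks, so (U4) fails. □

**Definition 5.** *The uniqueness theorem holds at depth $L$* if (U1)–(U4) hold.

By (U4), this property does not depend on our choice of reducibility conditions.

Hidden bias terms must be excluded. If they are allowed and $d\ge2$, the identity

$$\tau(x)-\tau(x+e_1)-\tau(x+e_2)+\tau(x+e_1+e_2)=0$$

gives exceptional reducibility in the sense of [11] over every algebra. The next lemma produces a similar cancellation without bias terms. Its alternating sum is the switching component of discrete tomography, which goes back to Lorentz [13].

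**Lemma 4.** *Let $\mathbf h$, with $n$ entries, be the input vector or the output vector of a clean first hidden layer. Suppose that for each $r$ there is a nonzero $\mathbf v_r\in A^n$ with $\pi_r(\mathbf v_r\cdot\mathbf h)\equiv0$. Then adding a hidden layer of $2^d$ neurons yields a standard null network.*

**Proof.** Let $\mathbf v_0=(1,\dots,1)$. Choose a neighborhood $\Omega$ of $\mathbf v_0$ whose vectors have no zero entries, such that $u\Omega\cap\Omega=\emptyset$ for all $u\in G\setminus\{1\}$. Rescale $\mathbf v_r$ to have norm $3^{-r}\varepsilon$. For small $\varepsilon$, the vectors

$$\mathbf w_J=\mathbf v_0+\sum_{r\in J}\mathbf v_r\qquad(J\subseteq\{1,\dots,d\})$$

are distinct and lie in $\Omega$. The network with output $\sum_J(-1)^{|J|}\tau(\mathbf w_J\cdot\mathbf h)$ is therefore irreducible. In the $r$th coordinate, the terms for $J$ and $J\cup\{r\}$ cancel whenever $r\notin J$. □

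## 4. Uniqueness theorem for deep networks

For $d=1,2,4,8,\dots$, let

$$\mathbb C_d=\mathbb R[\zeta]/(\zeta^d+1),$$

with basis $1,\zeta,\dots,\zeta^{d-1}$. For $d=4,8,\dots$, let

$$\mathbb H_d=\mathbb C_{d/2}\oplus\mathbb C_{d/2}\,\eta,\qquad \eta^2=-1,\quad \eta\zeta=\zeta^{-1}\eta,$$

with basis $\zeta^r,\zeta^r\eta$ for $0\le r<d/2$. Both are associative algebras of dimension $d$. The set $E$ is a cyclic group for $\mathbb C_d$ and a generalized quaternion group for $\mathbb H_d$. We have $\mathbb C_1=\mathbb R$, $\mathbb C_2=\mathbb C$ and $\mathbb H_4=\mathbb H$.

**Theorem 1.** *Let $A$ be a hypercomplex algebra of dimension $d$, and let $L\ge2$. For split tanh networks without hidden bias terms, the uniqueness theorem holds at depth $L$ if and only if $E$ is a cyclic 2-group or a generalized quaternion group under the product of $A$. Equivalently, $A$ is $\mathbb C_d$ or $\mathbb H_d$, up to the order and signs of the basis elements.*

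*In every other case, there is a standard null network of depth two with one input, at most two neurons in the first hidden layer, and $2^d$ neurons in the second.*

**Proof.** If $E$ is a group, then $A$ is associative, $G=E$, and

$$\pi_r(y)=\pi_1(e_r^{-1}y)=\pi_1(ye_r^{-1}).\tag{6}$$

For the groups in the statement, $-1$ is the unique element of order two. The group then determines the multiplication table, which shows that the two descriptions agree.

*Sufficiency.* Every nontrivial subgroup of $E$ contains $-1$. Since $-1$ fixes no nonzero vector, $E$ acts freely on $A^n\setminus\{\mathbf 0\}$.

Take a clean network. By (6), the $r$th real component of neuron $a$ applies the linear form

$$\mathbf y\mapsto\pi_1\big((e_r^{-1}\mathbf w_a)\cdot\mathbf y\big)$$

to the preceding layer. The bilinear form $\pi_1(wy)$ is non-degenerate by (6). Hence these linear forms are nonzero, and two of them agree up to sign only if $e_r^{-1}\mathbf w_a=\pm e_s^{-1}\mathbf w_b$. Cleanness then gives $a=b$, and freeness gives $r=s$.

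By Lemma 1, all the functions $\pi_r(h_a)$ are linearly independent. In $\sum c_ah_a=\sum_{a,r}(c_ae_r)\pi_r(h_a)$, the coefficient of $\pi_1(h_a)$ is $c_a$. Thus (U1) holds at every depth.

*Necessity.* Assume that there is no null network of the stated form. We show in three steps that $E$ is one of the stated groups.

Step 1. Consider a clean first hidden layer with one input and $n\le2$ neurons. We claim that its $dn$ real components are linearly independent. Otherwise its output $\mathbf h$ takes values in a proper real subspace $X\subset A^n$. For each $r$, the linear map

$$A^n\to X^*,\qquad \mathbf v\mapsto\big(\mathbf y\mapsto\pi_r(\mathbf v\cdot\mathbf y)\big)$$

then has a nonzero kernel. Lemma 4 gives a null network of the stated form, a contradiction.

Step 2. Define $\Phi_r:A\to A^*$ by

$$(\Phi_rw)(x)=\pi_r(wx).\tag{7}$$

Step 1 with $n=1$ gives

$$\Phi_rw\ne0,\qquad \Phi_rw\ne\pm\Phi_sw\qquad(w\ne0,\ r\ne s).\tag{8}$$

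In particular, $\Phi_r$ is bijective. Let $w$ satisfy $\Phi_rw=\pi_1$. The neurons $\tau(x)$ and $\tau(wx)$ share a real component. By Step 1 they cannot form a clean layer, so $w\in G$. Evaluating $\Phi_rw=\pi_1$ at $x=1$ gives $\pi_r(w)=1$, and hence $w=e_r$. Thus $G=E$. In particular, $E$ is a group and (6) holds.

Step 3. Suppose that a nontrivial cyclic subgroup $\langle u\rangle$ of $E$ does not contain $-1$. Then $u=\pm e_r$ with $r\ne1$, and the elements of $\langle u\rangle$ are linearly independent. Their sum $w$ is nonzero and satisfies $u^{-1}w=w$. By (6), $\Phi_rw=\pm\Phi_1w$, contradicting (8).

Therefore $E$ has no element of odd prime order and has exactly one element of order two. By Burnside's theorem [14, 5.3.6], a finite 2-group with exactly one element of order two is cyclic or generalized quaternion. □

**Corollary 1.** *Let $L\ge2$. Among real division algebras with identity, in any basis, the uniqueness theorem holds at depth $L$ only for $\mathbb R$, $\mathbb C$ and $\mathbb H$ with their usual multiplication tables, up to order and signs. The same is true among Clifford algebras and Cayley–Dickson algebras in their standard bases.*

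**Proof.** The algebras in Theorem 1 are associative, and $\mathbb C_4$ is commutative. The first claim follows from Frobenius' classification of associative division algebras. In the second claim, the square of every basis element is real. Among the algebras of Theorem 1, this holds only for $\mathbb C_1$, $\mathbb C_2$ and $\mathbb H_4$. □

**Corollary 2.** *Over $\mathbb C_d$ and $\mathbb H_d$, a standard network of any depth is singular if and only if it is reducible. Over every other hypercomplex algebra, some irreducible standard network of depth two is singular.*

**Proof.** Each of (R1)–(R3) gives a line of parameters along which the I/O map is constant. Now take an irreducible standard network over $\mathbb C_d$ or $\mathbb H_d$. We have shown that its underlying real network satisfies the hypotheses of Lemma 1. Every real neuron has a nonzero outgoing weight, because $c\ne0$ implies $ce_r\ne0$. The hypercomplex parameters embed linearly in the real parameters, so Lemma 2 applies. For the other algebras, scaling the output weights of the null network in Theorem 1 does not change its I/O map. □

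## 5. Uniqueness theorem for three-layered networks

For a vector space $W$, let $\mathcal O(W)$ be the space of finitely supported odd functions $W\to\mathbb R$. It is spanned by the functions $[v]=\delta_v-\delta_{-v}$. By Lemma 1, the identity $\sum_ac_a\tau(\mathbf w_a\cdot\mathbf x)\equiv0$ is equivalent to

$$\sum_a\sum_{r=1}^d(c_ae_r)\,[\Phi_r\mathbf w_a]=0.\tag{9}$$

Here the maps (7) are applied entrywise, and the left side is an $A$-valued function on $(A^*)^m$.

### 5.1. Generic bases

We now fix the algebra and vary the basis. Its bases $1,e_2,\dots,e_d$ form an open subset of $A^{d-1}$. We call $A$ *Frobenius* if $(w,x)\mapsto\lambda(wx)$ is non-degenerate for some linear form $\lambda$. For associative algebras this is the usual definition.

**Theorem 2.** *If $A$ is Frobenius, the uniqueness theorem holds at depth one for Lebesgue-almost every basis. Otherwise it fails at depth one for every basis.*

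**Proof.** If $A$ is not Frobenius, every $\Phi_r$ has a nonzero kernel. Apply Lemma 4 to a single input.

Suppose that $A$ is Frobenius. Equation (9) also makes sense for complex bases of $A\otimes\mathbb C$. Let $Y_{m,n}$ be the set of complex bases for which (9) has a solution with $m$ inputs and $n\ge1$ neurons, where all $c_a$ and $\mathbf w_a$ are nonzero and the $\mathbf w_a$ are distinct up to sign. Once we specify which vectors $\pm\Phi_r\mathbf w_a$ coincide, these conditions are rational equations and inequations. By Chevalley's theorem, $Y_{m,n}$ is constructible.

Fix a norm on the dual of $A\otimes\mathbb C$. Consider the bases for which

$$\Phi_1\text{ is invertible},\qquad \|\Phi_r\Phi_1^{-1}\|<1\quad(r\ge2).\tag{10}$$

They form a Euclidean open set. To see that it is nonempty, note that the forms $\lambda$ in the definition of a Frobenius algebra are dense, so we may choose one with $\lambda(1)=1$. Take $e_2,\dots,e_d$ to be a basis of $\ker\lambda$, multiplied by a large scalar.

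Assume (10), and use the maximum norm on $m$-tuples. In a proposed solution, choose $b$ to maximize $\|\Phi_1\mathbf w_b\|$. All vectors $\Phi_r\mathbf w_a$ with $r\ge2$ are strictly shorter, and $\Phi_1\mathbf w_a\ne\pm\Phi_1\mathbf w_b$ for $a\ne b$. Evaluating (9) at $\Phi_1\mathbf w_b$ gives $c_b=0$, a contradiction.

A constructible set that misses a nonempty Euclidean open set lies in a proper algebraic subset. Hence the real points of $\bigcup_{m,n}Y_{m,n}$ have measure zero. Outside this set, (U1) holds. □

For example, in almost every basis of the quaternions or the octonions, the uniqueness theorem is true at depth one and false at depth two.

### 5.2. Undecidability

Let $M_k(\mathbb R)$ be the algebra of real $k\times k$ matrices. When $k$ is a power of four, it is isomorphic to a tensor power of $\mathbb H$.

**Theorem 3.** *There is an integer $k_0$ with the following property. For each fixed power of two $k\ge k_0$, no algorithm decides, given a basis of $M_k(\mathbb R)$ consisting of rational matrices with $e_1=I$, whether the uniqueness theorem holds at depth one. This remains true among bases with $G=\{\pm1\}$.*

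Equation (9) resembles a zero-divisor equation in a group ring. Grabowski proved undecidability for a zero-divisor problem over a product of lamplighter groups [15]. In our problem, the two factors in (9) must come from one basis, and all weight vectors must be controlled. We give a direct reduction from Hilbert's tenth problem.

A linear map $F$ acts on finitely supported odd functions by $F_*[v]=[Fv]$. A *system* with $p$ unknowns on $W$ is an operator on row vectors $\mathbf s\in\mathcal O(W)^p$ of the form

$$T\mathbf s=\sum_{\rho=1}^K(F_{\rho*}\mathbf s)B_\rho,\qquad F_\rho\in\operatorname{End}(W),\quad B_\rho\in M_p(\mathbb R).\tag{11}$$

It is *solvable* if $T\mathbf s=0$ for some $\mathbf s\ne0$. An *amplification* $\hat T$ is obtained by replacing each $F_\rho$ by $\hat F_\rho=\operatorname{diag}(F_\rho,\dots,F_\rho)$ on $W^q$.

**Lemma 5.** *(i) $\hat T$ is solvable if and only if $T$ is.*

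*(ii) Let $(e_r)$ be a basis of $M_k(\mathbb R)$ with $e_1=I$ and $G=\{\pm1\}$. Define its dual basis by $\operatorname{tr}(f_re_s)=\delta_{rs}$. The uniqueness theorem fails at depth one if and only if the system*

$$\mathbf s\mapsto\sum_r(f_{r*}\mathbf s)e_r,\qquad \mathbf s\in\mathcal O(\mathbb R^k)^k,\tag{12}$$

*is solvable.*

**Proof.** (i) For $\xi\in\mathbb R^q$, the maps

$$\iota_\xi:v\mapsto(\xi_1v,\dots,\xi_qv),\qquad (v_1,\dots,v_q)\mapsto\sum_i\xi_iv_i$$

intertwine $F_\rho$ and $\hat F_\rho$. They therefore carry solutions to solutions. The first is injective for $\xi\ne0$. The second is injective on a given finite support for generic $\xi$.

(ii) Identify $A^*$ with $A$ through the trace form. Then $\Phi_rw=f_rw$. Equation (9) imposes the same condition on each row of $\sum_ac_a[\mathbf w_a]$. Since $A^m$ is a direct sum of $km$ columns, this condition is an amplification of (12). Apply (i) and (U1). □

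The next lemma encodes a Diophantine equation as a system.

**Lemma 6.** *Let $P\in\mathbb Z[t_1,\dots,t_\kappa]$, $\kappa\ge1$, have degree less than $D$ in each variable, where $D\ge2$ is a power of two. We can compute a system (11) on $\mathbb R^n$, with rational matrices, that is solvable if and only if $P$ has an integer zero. Moreover:*

- *(a) the $B_\rho$ are linearly independent, and so are the $F_\rho$;*
- *(b) $p$ and $n$ are powers of two, $n\ge4$, and $K\le p^2\le n$.*

*The numbers $p$ and $n$ depend only on $\kappa$ and $D$.*

**Proof.** Let $V=\mathbb R^D$ and $v(t)=(1,t,\dots,t^{D-1})^{\mathsf T}$. Let $S$ be the invertible matrix with $Sv(t)=v(t+1)$. Let $\bar P$ be the linear form on $V^{\otimes\kappa}$ with

$$\bar P\big(v(t_1)\otimes\dots\otimes v(t_\kappa)\big)=P(t_1,\dots,t_\kappa).$$

Put $W=V^{\otimes(\kappa+1)}$, with factors numbered $0,\dots,\kappa$, and put $U_0=v(0)\otimes\ker\bar P$. For $j\ge1$, let $U_j$ be the subspace obtained by replacing the $j$th factor by $\mathbb Rv(0)$. Let $S_j$ act as $S$ on factors $0$ and $j$ and as the identity on the others. Choose rational projections $\Pi_j$ onto $U_j$. For unknowns $s_j,g_j\in\mathcal O(W)$, consider

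$$\Pi_{j*}s_j=s_j\qquad(0\le j\le\kappa),\tag{13}$$

$$s_j-s_0=(S_{j*}-2)g_j\qquad(1\le j\le\kappa).\tag{14}$$

There are $2\kappa+1$ equations and $2\kappa+1$ unknowns. Equation (13) says that $s_j$ is supported in $U_j$.

Suppose that $P(q_1,\dots,q_\kappa)=0$ for integers $q_j$. Put

$$w=v(0)\otimes v(q_1)\otimes\dots\otimes v(q_\kappa),\qquad s_0=[w],\qquad s_j=2^{q_j}[S_j^{-q_j}w].$$

Then (13) holds. For every integer $q$, we have $[S_j^qw]\equiv2^q[w]$ modulo the image of $S_{j*}-2$. Hence (14) holds for suitable $g_j$.

Conversely, take a nonzero solution, and fix $j\ge1$. Let $w$ be a nonzero vector of $U_i$, where $i=0$ or $i=j$. The vectors $v(q)$ are pairwise non-proportional. Thus the points $S_j^qw$, $q\in\mathbb Z$, are distinct, and only the one with $q=0$ lies in $U_i$. The functional

$$\varphi(s)=\sum_{q\in\mathbb Z}2^q\,s(S_j^qw)$$

vanishes on the image of $S_{j*}-2$. Therefore

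$$\varphi(s_0)=\varphi(s_j),\qquad \varphi(s_i)=s_i(w).\tag{15}$$

If $s_0=0$, then (15) with $i=j$ gives $s_j=0$. Equation (14) becomes $g_j(S_j^{-1}v)=2g_j(v)$, and $g_j=0$ because it is bounded. This holds for every $j$, so the solution would be zero.

Hence $s_0(w)\ne0$ for some nonzero $w=v(0)\otimes y\in U_0$. By (15), for each $j$ there is an integer $q_j$ with $w\in S_j^{q_j}U_j$. This is the subspace whose $j$th factor is $\mathbb Rv(q_j)$. Intersecting these subspaces shows that $y$ is a nonzero multiple of $v(q_1)\otimes\dots\otimes v(q_\kappa)$. Since $\bar P(y)=0$, we obtain $P(q_1,\dots,q_\kappa)=0$.

It remains to arrange (a) and (b). For each unknown $s$, add a copy $s'$ and the equation $s'=s$. Using the copies, we make each unknown occur in at most one term of each equation. Then add unknowns $s''$ with equations $s''=0$ until their total number $p$ is a power of two. After renumbering, equation $j$ reads

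$$\sum_i\beta_{ij}(F_{ij})_*s_i=0\qquad(0\le i,j<p),$$

where we list only the terms with $\beta_{ij}\ne0$ and $F_{ij}\ne0$.

Amplify to $W\otimes\mathbb R^{p^2}$, and let $Z$ be the cyclic shift on $\mathbb R^{p^2}$. Substitute $s_i=(I\otimes Z^i)_*\tilde s_i$, and apply $(I\otimes Z^{pj})_*$ to equation $j$. These operations preserve solvability. The new matrices $F_{ij}\otimes Z^{i+pj}$ are linearly independent, because these powers of $Z$ are. The matrices $B_\rho$ are nonzero multiples of distinct matrix units. Finally, $n=p^2D^{\kappa+1}$. □

We next realize such a system by a basis. A basis has $k^2$ elements, far more than the system has terms. The additional terms must neither create a solution nor destroy all solutions.

**Lemma 7.** *Let $T$ be a rational system on $\mathbb R^n$ satisfying (a) and (b), and let $k>4n^2$ be a power of two. We can compute a rational basis of $M_k(\mathbb R)$ that contains $I$, has $G=\{\pm1\}$, and is such that (12) is solvable if and only if $T$ is.*

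**Proof.** Let $\hat T$ be the amplification of $T$ to $\mathbb R^k$. Call a vector in $\mathbb R^k$ *sparse* if it has at most $n^2$ nonzero entries.

*Step 1: protection against sparse errors.* Let $H=(1/(i+j-1))$ be the $k\times k$ Hilbert matrix. All its minors are positive by Cauchy's determinant formula. By the Cauchy–Binet formula, the same holds for $H^q$, $q\ge1$. Since $k\ge2n^2$,

$$H^q\text{ maps no nonzero sparse vector to a sparse vector}\qquad(q\ge1).\tag{16}$$

Indeed, otherwise a minor of order $n^2$ would vanish.

We claim that if $\lambda>1$, $g\in\mathcal O(\mathbb R^k)$, and $(H_*-\lambda)g$ is supported on sparse vectors, then $g=0$. Suppose that $g(v)\ne0$, and put $\gamma_q=g(H^qv)$ for $q\in\mathbb Z$. We have $\gamma_{q-1}=\lambda\gamma_q$ unless $H^qv$ is sparse. By (16), this exception occurs for at most one $q$.

If the orbit of $v$ is finite, periodicity excludes any exception, and $(\gamma_q)$ is unbounded. If the orbit is infinite, $(\gamma_q)$ has finite support, and the recurrence fails at both ends. Both cases are contradictions, which proves the claim.

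Write $\mathbf s\in\mathcal O(\mathbb R^k)^k$ as $(\mathbf s_1,\dots,\mathbf s_{k/p})$, in blocks of $p$ unknowns. Define $T'$ by letting the $j$th block of $T'\mathbf s$ be $(H_*-(j+1))\hat T\mathbf s_j$. By the claim,

$$T'\mathbf s\text{ is supported on sparse vectors}\quad\Longrightarrow\quad\hat T\mathbf s_j=0\text{ for all }j.\tag{17}$$

We have $T'\mathbf s=\sum_{\rho=1}^{2K}(f_{\rho*}\mathbf s)B'_\rho$, where, for $1\le\rho\le K$,

$$f_\rho=H\hat F_\rho,\qquad B'_\rho=\operatorname{diag}(B_\rho,B_\rho,\dots),$$

$$f_{K+\rho}=\hat F_\rho,\qquad B'_{K+\rho}=-\operatorname{diag}(2B_\rho,3B_\rho,\dots).$$

*Step 2: biorthogonality.* Let $z\in\mathbb R^k$ consist of the $n$ unit vectors of $\mathbb R^n$, followed by zeros. For any $n\times n$ matrix $F$, the vector $\hat Fz$ is sparse and lists the columns of $F$. By (a) and (16), the $2K$ vectors $f_\rho z$ are linearly independent.

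Let $y$ be the row vector whose blocks $j$ and $p+j$ equal the $j$th unit row of length $p$, for $1\le j\le p$, and whose other blocks vanish. Suppose that

$$y\operatorname{diag}(B-2C,\,B-3C,\dots)=0$$

for $p\times p$ matrices $B,C$. Then the $j$th rows of both $B-(j+1)C$ and $B-(p+j+1)C$ vanish for every $j$, so $B=C=0$. By (a), the $2K$ rows $yB'_\sigma$ are linearly independent.

The $4K^2$ matrices $f_\rho QB'_\sigma$ are thus linearly independent for $Q=zy$. They remain so for some invertible rational $Q$ near $zy$. Fix such a $Q$. The linear equations

$$\operatorname{tr}(f_\rho QB'_\sigma R)=\delta_{\rho\sigma}\qquad(1\le\rho,\sigma\le2K)\tag{18}$$

then have a rational solution $R$.

By Flanders' theorem [16], a linear subspace of $M_k(\mathbb R)$ of codimension less than $k$ contains an invertible matrix. If the subspace is defined over $\mathbb Q$, this matrix can be chosen rational. Since $4K^2<k$, the homogeneous version of (18) has an invertible rational solution. Adding a large multiple of it makes $R$ invertible. Put $e_\sigma=QB'_\sigma R$ for $1\le\sigma\le2K$. By the same theorem, choose an invertible rational $e_0$ with $\operatorname{tr}(f_\rho e_0)=0$ for $1\le\rho\le2K$.

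*Step 3: completion to a basis.* The matrices $e_0,\dots,e_{2K}$ are linearly independent. Apply Gaussian elimination to the $2K+1$ forms $f\mapsto\operatorname{tr}(fe_\sigma)$. It gives a matrix $f_0$ with $\operatorname{tr}(f_0e_\sigma)=\delta_{0\sigma}$ and a basis $f_{2K+1},\dots,f_{k^2-1}$ of their common kernel. Each is rational and is supported on the $2K+1$ pivot positions and at most one other position. We call these matrices *auxiliary*.

The matrices $f_0,\dots,f_{k^2-1}$ form a basis. Its dual basis $e_0,\dots,e_{k^2-1}$ extends the matrices $e_\sigma$ already chosen. The operator (12) becomes

$$\mathbf s\mapsto\big(T'(\mathbf sQ)\big)R+\sum_{f_r\text{ auxiliary}}(f_{r*}\mathbf s)e_r.\tag{19}$$

*Step 4: solvability.* An auxiliary matrix has at most $2K+2\le n^2$ nonzero entries, so its image consists of sparse vectors. If (19) has a nonzero solution $\mathbf s$, then $T'(\mathbf sQ)$ is supported on sparse vectors. By (17) and Lemma 5(i), $T$ is solvable.

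Conversely, let $T\mathbf t=0$ with $\mathbf t\ne0$. With $\iota_\xi$ as in Lemma 5, put

$$\mathbf t'=\sum_{\xi\in\{1\}\times\{0,1\}^{k/n-1}}(-1)^{\xi_2+\dots+\xi_{k/n}}\,\iota_{\xi*}\mathbf t.$$

The summands have disjoint supports, so $\mathbf t'\ne0$. Also $\hat T\mathbf t'=0$.

Divide the columns of an auxiliary $f_r$ into $k/n$ blocks of width $n$. Since $k/n-1>2K+2$, some block $j\ge2$ is zero. Then $f_r\iota_\xi$ does not depend on $\xi_j$, and the terms of $f_{r*}\mathbf t'$ cancel in pairs. Thus $(\mathbf t',0,\dots,0)Q^{-1}$ is a nonzero solution of (19).

*Step 5: normalization.* Multiply $e_0$ by a large integer and divide $f_0$ by the same integer, so that $|\det e_0|>|\det e_r|$ for $r\ne0$. Step 4 is unaffected. Now replace every $e_r$ by $e_re_0^{-1}$ and every $f_r$ by $e_0f_r$. The bases remain dual. The operator (12) is only followed by invertible operations, so its kernel does not change.

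The new basis contains $I$, which we list first. Its other members have determinants of absolute value less than one. Since elements of $G$ have finite order, $G=\{\pm1\}$. Every choice above can be made by enumerating rational matrices. □

**Proof of Theorem 3.** By the Davis–Putnam–Robinson–Matiyasevich theorem [17], there is an integer polynomial $P(a,t_1,\dots,t_\kappa)$ for which it is undecidable, given $a\in\mathbb N$, whether $P(a,\cdot)$ has an integer zero. Apply Lemma 6 to $P(a,\cdot)$. The numbers $\kappa$ and $D$, and hence $n$, do not depend on $a$. Put $k_0=4n^2+1$.

For a power of two $k\ge k_0$, Lemma 7 computes from $a$ a rational basis of $M_k(\mathbb R)$ with $G=\{\pm1\}$. By Lemma 5(ii), the uniqueness theorem holds at depth one in this basis if and only if $P(a,\cdot)$ has no integer zero. □

**Corollary 3.** *For $k$ as in Theorem 3, no computable function of the rational basis bounds the number of hidden neurons in the smallest three-layered null network, when one exists.*

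**Proof.** Let $G=\{\pm1\}$. By the proof of Lemma 5, a null network with $t$ hidden neurons gives a nonzero solution of (12) supported on at most $t$ pairs $\pm v$. For fixed $t$, the existence of such a solution is a first-order statement about real numbers. It is decidable by Tarski's theorem [18]. A computable bound would therefore contradict Theorem 3. □

## 6. Conclusions

For split tanh networks without hidden bias terms, we have found all hypercomplex algebras that satisfy the uniqueness theorem with two or more hidden layers. They are $\mathbb C_d$ and $\mathbb H_d$. They are also exactly the algebras over which reducibility accounts for all singular standard networks. The classification forces associativity, but it permits zero divisors.

With one hidden layer, uniqueness is generic precisely for Frobenius algebras. However, no algorithm decides it for all rational multiplication tables, and exceptional reducibility may require a number of neurons that has no computable bound.

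The algebra in Theorem 3 is very large. We do not know the least dimension in which undecidability occurs, or whether the problem is decidable for arbitrary rational bases of the quaternions.
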